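# A Computational Threshold for the Cyclic Small Phase Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic small phase theorem guarantees stability of a single feedback loop of known and phase-bounded subsystems when their phases sum to less than $\pi$. We ask how far an efficient test can improve on it, for loops with constant real known blocks and symmetric, frequency-independent phase bounds. For every $\epsilon>0$, deciding robust stability of loops with phase sum below $\pi+\epsilon$ and arbitrary dimension $n\ge6$ is complete for the universal theory of the reals, even with positive definite known blocks. If the phase sum is unrestricted and singular known blocks are allowed, the problem is coNP-hard already for $2\times2$ blocks. In that setting, with unrestricted dimension, it is NP-hard to distinguish a loop that can be destabilized from one whose eigen-phases never exceed $\epsilon$. On the positive side, under any fixed bound on the phase sum, a polynomial-time test is conservative by at most any prescribed factor $c>1$ in the uncertainty radii.

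## I. Introduction

In a scalar feedback loop, gains multiply and phases add, so the worst case over uncertain components can be read off directly. With matrix components this remains true of the gain. Suppose that known matrices alternate with full complex uncertain blocks of bounded norm. The largest spectral radius of the product is the product of the norms and the norm bounds, and rank-one blocks aligned with singular vectors attain it. The cyclic small gain condition is therefore exact for such a loop.

Chen, Chen, Zhao, Chen and Qiu [1] supplied the phase counterpart. Their *segmental phase* $\Psi$ is related to the singular angle of Wielandt [2] and Krein [3]. They proved that a cyclic loop of subsystems $P_1,\dots,P_m$ is stable if
$$\Psi(P_1(j\omega))+\cdots+\Psi(P_m(j\omega))\subset(-\pi,\pi)$$
at all frequencies. For loops that mix known and phase-bounded uncertain subsystems, they reduced the conservatism by angular scaling. Their conditions are sufficient only. Can further work on the known blocks lead to an exact and tractable condition, as it does for gain?

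Two lines of research are closest to this question. The first concerns sharper phase conditions. Necessity results for two components appear in [4], [5], and Ponomarev [6] gives composable sectorial bounds for longer cascades. Yang, Chen and Qiu [7] compute the segmental phase of a sectorial matrix by semidefinite programming. They also give necessary and sufficient conditions on a nominal system in a cyclic interconnection with certain gain- and phase-bounded uncertainties. To our knowledge, these results do not decide the case in which arbitrarily many known and uncertain blocks alternate.

The second line concerns the structured singular value, which is NP-hard to compute [8], [9] and has a phase-sensitive version [10]. There the uncertain blocks communicate through an arbitrary interconnection matrix. Such hardness need not survive restriction to a single cycle, and for gain bounds it does not.

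We show that for phase bounds a single cycle is hard, and that the hardness begins where the theorem of [1] ends. In the table, $\Sigma$ is the phase sum and $n$ is the block size. The known blocks are constant and real, and the phase bounds are symmetric and frequency-independent.

| Loops | Exact decision | Decision up to a factor $c$ in the radii |
|---|---|---|
| $\Sigma<\pi$ | always robustly stable [1] | not needed |
| $\Sigma\le\Sigma_0$, for fixed $\Sigma_0>\pi$ | $\forall\mathbb R$-complete, with $n\ge6$ unbounded (Theorem 1) | polynomial time for each fixed $c>1$ (Theorem 4) |
| any $\Sigma$, singular known blocks allowed | coNP-hard for $n=2$ (Theorem 2) | NP-hard for some $c>1$, with $n$ unbounded (Theorem 3) |

The main construction is a cascade of five blocks that turns a vector through its largest possible angle exactly when a prescribed quadratic equation holds on the plane of rotation.

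Section II formulates the problem. Sections III and IV develop the matrix and system tools. Section V states the lower bounds, Section VI gives the improved test, and Section VII concludes. The reductions are in the appendices.

*Notation:* $|x|$ is the Euclidean norm, $\|A\|$ is the spectral norm, and $e_i$ is a coordinate vector. We put $\langle x,y\rangle=\operatorname{Re}x^*y$ and $\angle(x,y)=\arccos\big(\langle x,y\rangle/(|x||y|)\big)$. On unit vectors this angle is the geodesic distance of the sphere in $\mathbb C^n\cong\mathbb R^{2n}$. A *frame* is a pair of unit vectors $a,b\in\mathbb C^n$ with $\langle a,b\rangle=0$. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of integer polynomial equations and inequalities. Their complements form $\forall\mathbb R\supseteq\mathrm{coNP}$. Running times are in the bit model.

## II. Problem Formulation

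The normalized numerical range and the singular angle of a nonzero matrix are
$$\mathcal N(A)=\Big\{\frac{x^*Ax}{|x||Ax|}:Ax\ne0\Big\},\qquad \theta(A)=\sup_{Ax\ne0}\angle(x,Ax).$$
The segmental phase $\Psi(A)$ is the arc of a smallest circular segment of the unit disk that contains $\mathcal N(A)$. It is unique if $A$ is invertible and $\mathcal N(A)$ lies in a segment smaller than a half-disk [1, Prop. 1]. For $0<r<\pi/2$, let
$$\mathcal A_r=\{\Delta\in\mathbb C^{n\times n}\text{ invertible}:\Psi(\Delta)\subset[-r,r]\},$$
$$\mathcal S_r=\{P\in\mathcal{RH}_\infty^{n\times n}:P(j\omega)\in\mathcal A_r\text{ for all }\omega\in[0,\infty]\}.$$

A *loop* is a list of $m$ blocks of size $n$, closed by negative feedback. Its indices are split into a nonempty set $\mathcal K$ and its complement $\mathcal K'$. For $k\in\mathcal K'$, the block is a known nonzero matrix $A_k\in\mathbb Q^{n\times n}$. For $k\in\mathcal K$, it is uncertain with *radius* $r_k\in(0,\pi/2)$, specified by rational values of $\cos r_k$ and $\sin r_k$. We write $L$ for the product of the blocks, with the first block on the right.

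**Definition 1.** The loop is *robustly invertible* if $I+L$ is invertible for all choices of uncertain blocks in $\mathcal A_{r_k}$. It is *robustly stable* if $(I+L)^{-1}\in\mathcal{RH}_\infty^{n\times n}$ for all choices in $\mathcal S_{r_k}$.

**Problem 1.** Decide whether a given loop is robustly stable.

**Problem 2.** Decide whether a given loop is robustly invertible.

These are exact versions of special cases of Problems 1 and 2 in [1], so our lower bounds also apply to the general formulations there. Define the *phase sum*
$$\Sigma=\sum_{k\in\mathcal K'}\theta(A_k)+\sum_{k\in\mathcal K}r_k .$$
With all centers set to zero, the condition of [1, Th. 5] reads $\Sigma<\pi$. If the known blocks are positive definite, then $\Psi(A_k)=[-\theta(A_k),\theta(A_k)]$, and the sum of the phase intervals is exactly $[-\Sigma,\Sigma]$.

## III. Cascades of Phase-Bounded Matrices

### A. Paths on the Sphere

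We first describe what an uncertain block can do to one vector. The equivalence of (b) and (c) below is the vector form of Gustafson's min-max identity [11, Ch. 3]; see also [7, Th. 1].

**Lemma 1.** For nonzero $x,y$ and $0<r<\pi/2$, the following are equivalent:

- (a) $y=\Delta x$ for some $\Delta\in\mathcal A_r$;
- (b) $\angle(x,y)\le r$;
- (c) $y=t(I+E)x$ for some $t>0$ and $\|E\|\le\sin r$.

In (c), $E$ can be chosen of rank at most one.

*Proof.* A segment whose arc lies in $[-r,r]$ is contained in $\operatorname{Re}z\ge\cos r$. Thus (a) implies (b).

For the converse, normalize $x,y$ and write $y=x\cos\phi+w\sin\phi$, where $(x,w)$ is a frame and $0\le\phi\le r$. Since $x^*(-jw)$ is real, some Hermitian unitary $R$, a Householder reflection or the identity, maps $x$ to $-jw$. The matrix $I\cos\phi+jR\sin\phi$ maps $x$ to $y$. It is unitary with eigenvalues in $\{e^{\pm j\phi}\}$, so it belongs to $\mathcal A_r$.

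Finally, (b) and (c) both say that the ray through $y$ has a point $y'$ with $|y'-x|\le|x|\sin r$. Given $y'$, take $E=(y'-x)x^*/|x|^2$. ∎

**Definition 2.** For $c\ge1$, a *$c$-path* is a sequence of nonzero vectors $x_0,\dots,x_m$ such that $x_k$ is a positive multiple of $A_kx_{k-1}$ for $k\in\mathcal K'$, and $\angle(x_{k-1},x_k)\le cr_k$ for $k\in\mathcal K$. It is *critical* if $x_m=-x_0$. A loop has *margin $c$* if it has no critical $c$-path. A cascade *carries* $x$ to $y$ if a $1$-path through it leads from $x$ to $y$.

Each $\mathcal A_r$ is invariant under positive scaling. By Lemma 1, robust invertibility is therefore equivalent to margin $1$. More generally, if all $cr_k<\pi/2$, margin $c$ is equivalent to robust invertibility with radii $cr_k$.

### B. A Cell That Tests a Quadratic Equation

Let $H$ be real symmetric with $H^2=I$. For $0<\beta<1$ and $0<r<\pi/4$, put
$$\gamma=\cos2r,\qquad \eta=\frac{2\beta\gamma}{1+\beta^2},\qquad \nu=\sqrt{1-\eta^2},\qquad \mu=\sqrt{\gamma^2-\eta^2}=\gamma\,\frac{1-\beta^2}{1+\beta^2}.$$
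Define $\rho\in(2r,\pi/2)$ by
$$\cos\rho=\mu/\nu,\qquad \sin\rho=(\sin2r)/\nu. \tag{1}$$
The *$H$-cell* is the cascade
$$(I+\beta H)\,\Delta'\,(I-\eta H)\,\Delta\,(I+\beta H),\qquad \Delta,\Delta'\in\mathcal A_r .$$

**Proposition 1.** If the $H$-cell carries $x$ to $y$, then $\angle(x,y)\le\rho$. For a frame $(a,b)$, it carries $a$ to $a\cos\rho+b\sin\rho$ if and only if
$$a^*Ha+b^*Hb=0. \tag{2}$$

*Proof.* Introduce the commuting positive definite matrices
$$C_\pm=(I\pm\eta H)^{1/2},\qquad D_\pm=(\gamma I\pm\eta H)^{1/2}.$$
Here $D_\pm$ is a positive multiple of $I\pm\beta H$, and
$$C_+C_-=\nu I,\quad D_+D_-=\mu I,\quad C_+^2+C_-^2=2I,\quad (2\cos^2r)I-C_\pm^2=D_\mp^2. \tag{3}$$
Write the output of $\Delta$ as $C_+w$. The input of $\Delta'$ is then $\nu C_-w$. Hence the cell carries $x$ to $y$ if and only if some $w\ne0$ satisfies
$$\angle(D_+x,C_+w)\le r,\qquad \angle(D_-y,C_-w)\le r.$$

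Let $F(p,q)=(|p|^2+|q|^2)\cos r-2\langle p,q\rangle$. If $p\ne0$ and $F(p,q)\le0$, then $q\ne0$ and $\angle(p,q)\le r$. Conversely, $\angle(p,q)\le r$ and $|p|=|q|$ give $F(p,q)\le0$. So the cell carries $x$ to $y$ if and only if, after separate positive rescalings of $x$ and $y$, some $w$ satisfies
$$F_+:=F(D_+x,C_+w)\le0,\qquad F_-:=F(D_-y,C_-w)\le0. \tag{4}$$

Put $v=C_+D_+x+C_-D_-y$. Completing the square in $w$ and using (3) gives
$$\begin{aligned}2(F_++F_-)\cos r&=|2w\cos r-v|^2+\mu^2(|x|^2+|y|^2)-2\mu\nu\langle x,y\rangle\\&=|2w\cos r-v|^2+\mu^2(|x|-|y|)^2+2\mu\nu|x||y|\big(\cos\rho-\cos\angle(x,y)\big).\end{aligned}$$
Thus (4) implies $\angle(x,y)\le\rho$. When the angle equals $\rho$, (4) holds if and only if $|x|=|y|$, $w=v/(2\cos r)$ and $F_+=0$.

It remains to evaluate $F_+$ at this $w$. Using (3) and $C_-^4-(4\sin^2r)I=2D_-^2-\nu^2I$, we obtain
$$\begin{aligned}4F_+\cos r&=|\nu D_-y-C_-^2D_+x|^2-4|D_+x|^2\sin^2r\\&=2\mu^2|x|^2-\nu^2|D_+x|^2+\nu^2|D_-y|^2-2\mu\nu\langle x,C_-^2y\rangle .\end{aligned}$$
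Take $x=a$ and $y=a\cos\rho+b\sin\rho$. The terms without $H$ cancel by (1), leaving
$$4F_+\cos r=-\eta\nu^2\big(x^*Hx+y^*Hy-2\langle x,Hy\rangle\cos\rho\big)=-\eta\nu^2(a^*Ha+b^*Hb)\sin^2\rho .$$
This vanishes exactly when (2) holds. ∎

The left side of (2) does not change when the frame is rotated in its real span. Successive cells along one great circle therefore test their equations on the same unknown.

## IV. Cascades of Phase-Bounded MIMO LTI Systems

### A. From Invertibility to Stability

We use the all-pass interpolation familiar from the converse small gain theorem [12]. For each $z\in\mathbb C$ there is a scalar $z(s)\in\mathcal{RH}_\infty$ with $z(j)=z$ and $|z(j\omega)|\equiv|z|$. It is a constant or has the form $\pm|z|(a-s)/(a+s)$ with $a>0$.

**Lemma 2.** Robust invertibility implies robust stability. The converse holds when $n\ge6$.

*Proof.* Robust invertibility and positive scaling give $\det(I+tL(j\omega))\ne0$ for all $t\in[0,1]$ and $\omega\in[0,\infty]$. The winding number of $\det(I+L)$ is thus zero, which proves stability.

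For the converse, it suffices to realize each uncertain step $x\mapsto y$ of a critical $1$-path as $y=P(j)x$ with $P\in\mathcal S_r$. After a positive rescaling, $I+L(j)$ is then singular.

A real orthogonal change of coordinates puts $x,y$ in $\mathbb C^4\oplus0$. By Lemma 1, $y=t(I_4+pq^\top\sin r)x$ with $t>0$ and $|p|,|q|\le1$. Interpolate each entry of $p$ and $q$ as above, let $O_r$ be the real planar rotation through $r$, and set
$$P(s)=t\big[(I_4+p(s)q(s)^\top\sin r)\oplus(O_r\cos r)\oplus I_{n-6}\big].$$
Then $\|P(j\omega)/t-I\|\le\sin r$. So $P(j\omega)$ is invertible, and $\mathcal N(P(j\omega))$ lies in the segment with arc $[-r,r]$. It also contains both endpoints $e^{\pm jr}$, so that segment is the smallest one. ∎

### B. Simulating Shears

A *shear* is a matrix $I+\delta e_ie_l^\top$ with $i\ne l$. A *shear program* is an expression
$$g(\delta)=e_1^\top M_p\cdots M_1e_1,$$
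where each factor is a nonzero rational matrix or a shear with its own complex variable. We describe programs as sequences of register updates, in the manner of Ben-Or and Cleve [13]. Put $\Pi=e_1e_1^\top$.

**Lemma 3.** Given a shear program and a rational $\zeta\in(0,1)$, one can construct in polynomial time a cascade of the same dimension, with radii summing to at most $\zeta$, that has the following properties.

- (i) Let $1\le c\le2$. For any uncertain blocks in $\mathcal A_{cr_k}$, the product is $tw\Pi$, where $t>0$ and $|w-g(\delta)|\le\zeta$ for some $\delta$ with all $|\delta_k|\le c$.
- (ii) If all $|\delta_k|\le1$, some systems in $\mathcal S_{r_k}$ make the product equal to $g(\delta)\Pi$ at $s=j$.

*Proof.* Let the integer $K\ge4$ bound the norms of the constant factors. Put
$$\kappa=\frac{\zeta}{2npK^p},\qquad r=2\arctan(\kappa^2/2),\qquad \sigma=\sin r\le r\le\kappa^2 .$$
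Replace each shear $I+\delta e_ie_l^\top$ by $S^{-1}\Delta S$. Here $\Delta$ is uncertain with radius $r$, and $S$ is diagonal with $S_{ii}=\sigma/\kappa$, $S_{ll}=1/\kappa$ and all other diagonal entries $1$. Place $\Pi$ at both ends of the cascade. All data are rational with polynomial bit length.

For (i), follow $e_1$ through the cascade. By Lemma 1, each uncertain block acts on the vector it receives as a positive multiple of some $I+E$ with $\|E\|\le\sin cr\le c\sigma$. The $(i,l)$ entry of $S^{-1}ES$ is $E_{il}/\sigma$, and every other entry has modulus at most $2\kappa$. Hence $S^{-1}(I+E)S$ is within $2n\kappa\le1$ of a shear with $|\delta|\le c$, and has norm at most $4$. Telescoping bounds the total error by $2n\kappa pK^{p-1}\le\zeta$.

For (ii), take $\Delta(s)=I+\sigma\delta(s)e_ie_l^\top$, with $\delta(s)$ the all-pass interpolant. Then $S^{-1}\Delta(j)S$ is the required shear. At each frequency, $\Delta(j\omega)$ is invertible with singular angle at most $r$, so its smallest segment is unique and has arc length at most $2r$. The matrix is unitarily similar to a real matrix and has eigenvalue $1$. The arc is therefore symmetric about $0$, and $\Delta\in\mathcal S_r$. ∎

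## V. Main Results

### A. The Threshold at $\pi$

Every loop with $\Sigma<\pi$ is robustly invertible by [1, Th. 5], and hence robustly stable. An arbitrarily small excess makes Problem 2 as hard as it is without any restriction.

**Theorem 1.** Problem 2 belongs to $\forall\mathbb R$, and so does Problem 1 for $n\ge6$. For every fixed $\epsilon>0$, both are $\forall\mathbb R$-hard on loops of arbitrary dimension $n\ge6$ whose known blocks are symmetric positive definite and which satisfy
$$\sum_{k\in\mathcal K}r_k<\pi,\qquad \sum_{k\in\mathcal K'}\theta(A_k)<\epsilon .$$

*Proof.* See Appendix A. ∎

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time condition is therefore necessary and sufficient on all loops whose phase intervals sum to a subset of $(-\pi-\epsilon,\pi+\epsilon)$. This includes conditions that use every entry of every known block.

### B. Two Channels Suffice

For $n=1$, robust invertibility holds exactly when the known blocks have positive product and $\sum r_k<\pi$. One more channel destroys tractability.

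**Theorem 2.** Problems 1 and 2 are coNP-hard for $n=2$, when the phase sum is unrestricted and singular known blocks are allowed.

*Proof.* See Appendix B. ∎

This reduction starts from Partition and uses exponentially large numbers. We do not claim strong hardness for $n=2$.

### C. A Limit on Product Eigen-Phase Bounds

One might settle for an efficient estimate of the worst eigen-phase of the loop, with a moderate error. In general this too is out of reach.

**Theorem 3.** There is an absolute constant $c_0\in(1,2]$ with the following property. Fix $\epsilon\in(0,1/2)$ and consider loops with $\sum_{k\in\mathcal K}r_k\le\epsilon$, unrestricted dimension and phase sum, and possibly singular known blocks. It is NP-hard to distinguish between these cases:

- (a) the loop is not robustly stable;
- (b) for all uncertain blocks in the enlarged sets $\mathcal A_{c_0r_k}$, every nonzero eigenvalue $\lambda$ of $L$ satisfies $|\arg\lambda|\le\epsilon$.

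*Proof.* See Appendix C. ∎

In case (a) the worst eigen-phase is $\pi$, by Lemma 2. Thus, unless $\mathrm P=\mathrm{NP}$, every valid polynomial-time upper bound on the eigen-phase is at least $\pi$ on some loops for which the true value is at most $\epsilon$. Those loops even have margin $c_0$.

## VI. Reducing Conservatism by Grouping

Theorem 3 rules out a test whose conservatism in the radii is arbitrarily small. Such a test does exist once the known blocks have bounded total phase.

We use the following result of Grigoriev and Pasechnik [14], which extends work of Barvinok [15]: *real solvability of a fixed number of rational quadratic equations, in any number of unknowns, is decidable in polynomial time.*

**Theorem 4.** Fix $\Sigma_0>0$ and $c>1$. For the loops of Section II with $\sum_{k\in\mathcal K'}\theta(A_k)\le\Sigma_0$, there is a polynomial-time test that accepts every loop with margin $c$, and accepts only loops that are robustly invertible and robustly stable.

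*Proof.* Fix a rational $K>1$ with $K^3\le c$, and put $h=\pi/2-2\arctan K^{-1/2}>0$.

*Step 1: Boundedly many groups.* Suppose that $T\ne0$ has condition number greater than $K$, possibly infinite. Let $u,v$ be orthonormal right singular vectors for its largest and smallest singular values. The vectors $v\pm K^{-1/2}u$ make the angle $2\arctan K^{-1/2}$. Their images make an angle of at least $\pi-2\arctan K^{-1/2}$. The triangle inequality gives $\theta(T)\ge h$.

Scan the blocks in order. End a group as soon as the product $T$ of its known blocks has condition number greater than $K$, or the list ends. The comparison amounts to checking whether $K^2T^\top T\otimes I-I\otimes T^\top T$ is positive semidefinite. Since $\theta$ is subadditive over products, the number of groups is $q\le1+\Sigma_0/h$. Let $T_i\neq0$ be the product of the known blocks in group $i$, and let $R_i$ be the sum of its radii.

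*Step 2: One uncertain block per group.* At any uncertain block, the product $T$ of the earlier known blocks in its group has condition number at most $K$. The map $x\mapsto Tx/|Tx|$ and its inverse then have differentials of norm at most $K$ on the unit sphere. They change angles by a factor of at most $K$.

Pull each vector of a path back through these products. If group $i$ carries $x$ to $x'$, we find that $x'$ is a positive multiple of $T_iy$ for some $y$ with $\angle(x,y)\le KR_i$.

Conversely, suppose that $\angle(x,y)\le K^2R_i$ and $T_iy\ne0$. Divide a shortest arc between the two directions into pieces of lengths at most $K^2r_k$, and push the pieces forward. This gives a $K^3$-path from $x$ to $T_iy$.

*Step 3: The test.* Choose $\hat r_i$ with rational cosine and
$$\min\{\pi,KR_i\}\le\hat r_i\le\min\{\pi,K^2R_i\}.$$
Since $K>1$, polynomially many digits of $R_i$ suffice for this. For unknown $y_1,\dots,y_q\in\mathbb C^n$, write $u_1=-T_qy_q$ and $u_{i+1}=T_iy_i$. Accept if and only if the $5q$ quadratic equations
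$$|y_i|^2=1,\quad |u_i|^2=t_i^2,\quad t_i=b_i^2,\quad t_is_i=1,\quad \langle u_i,y_i\rangle=t_i\cos\hat r_i+w_i^2$$
have no solution with $t_i,b_i,s_i,w_i$ real. As $q$ is bounded, this takes polynomial time.

The equations say that $|y_i|=1$, $u_i\ne0$ and $\angle(u_i,y_i)\le\hat r_i$. By Step 2, a critical $1$-path yields a solution, and a solution yields a critical $c$-path. Lemma 2 supplies robust stability. ∎

The degree of the polynomial grows with $\Sigma_0/(c-1)$, so Theorem 4 identifies what is possible in principle and is not proposed as a practical algorithm.

## VII. Conclusions and Future Works

For constant real known blocks and symmetric constant phase bounds, the phase sum of [1] governs the complexity of robust stability. Below $\pi$ there is nothing to compute. Under any fixed bound above $\pi$, with the dimension unrestricted, conservatism can be made arbitrarily small in polynomial time, but it cannot be removed unless $\mathrm P=\mathrm{NP}$. Without a bound, approximation is hard as well.

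We have not determined the best dependence on $c$ in Theorem 4, nor whether that theorem extends to dynamic known blocks. The exact complexity when both the dimension and the phase sum are bounded also remains open.

## Appendix A: Proof of Theorem 1

We use the following fact [16, Lem. 3.9]: *deciding whether integer polynomials of degree at most two have a common real zero in the closed unit ball is $\exists\mathbb R$-complete.*

**Lemma 4.** From such polynomials one can compute in polynomial time rational symmetric matrices $H_1,\dots,H_N$, of size $n\ge6$ and with $H_k^2=I$, such that the zero exists if and only if some frame satisfies $a^*H_ka+b^*H_kb=0$ for all $k$.

*Proof.* Homogenize the polynomials in $\xi$ with a variable $\xi_0$. Add the form $\xi_0^2-|\xi|^2-\xi_\infty^2$, where $\xi_\infty$ is another new variable. The question becomes whether certain rational quadratic forms, with matrices $Q_i$ of size $d$, have a common nonzero real zero.

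Call a list of real symmetric matrices *solvable* if some nonzero real $X\succeq0$ of rank at most four has $\operatorname{tr}QX=0$ for every $Q$ in the list.

*Step 1: From rank one to rank four.* Let $X$ have size $4d$, with $d\times d$ blocks $X_{pq}$. Impose the linear conditions
$$X_{pq}=0\ \ (p\ne q),\qquad \operatorname{tr}X_{pp}=\operatorname{tr}X_{11},\qquad \operatorname{tr}Q_iX_{11}=0 .$$
Write them as $\operatorname{tr}Q_i'X=0$ for a list $(Q_i')$. A common zero $x$ gives the solution $I_4\otimes xx^\top$. Conversely, a solution of rank at most four has four nonzero diagonal blocks, so $X_{11}$ has rank one and gives a common zero.

*Step 2: Involutions.* The identity $4\alpha x_px_q=(\alpha x_p+x_q)^2-(\alpha x_p-x_q)^2$ lets us write $x^\top Q_i'x=|E_ix|^2-|F_ix|^2$ with rational $E_i,F_i$. Let $T$ be the injective matrix obtained by stacking two copies of each of $I,E_1,F_1,E_2,F_2,\dots$.

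Let $R_i$ be the diagonal sign matrix that is $+1$ on both copies of $E_i$, is $-1$ on both copies of $F_i$, and has opposite signs on the two copies of every other block. Then $T^\top R_iT=2Q_i'$. With $W=T(T^\top T)^{-1}T^\top$ and $Z=\operatorname{diag}(1,-1)$, let the $H_k$ be
$$I\oplus(-I_2),\qquad (2W-I)\oplus(-I_2),\qquad R_i\oplus Z,\qquad R_i\oplus(-Z).$$

Suppose that $X$ solves this list, and let $Y$ be its leading block. The first matrix forces $Y\ne0$. The first two give $\operatorname{tr}(I-W)Y=0$, so $Y=TX'T^\top$ with $0\ne X'\succeq0$ of rank at most four. The remaining matrices give $\operatorname{tr}R_iY=0$, so $X'$ solves $(Q_i')$.

Conversely, let $\sum_{l=1}^4v_lv_l^\top$ solve $(Q_i')$. Then $\sum_lw_lw_l^\top$ solves $(H_k)$, where $w_l=(Tv_l,\,|Tv_l|/\sqrt2,\,|Tv_l|/\sqrt2)$.

*Step 3: Frames.* A frame satisfying the equations gives the solution $X=\operatorname{Re}(aa^*+bb^*)$, with the real part taken entrywise.

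Conversely, normalize a solution to trace one and write $X=\sum_{l=1}^4v_lv_l^\top$ with mutually orthogonal real $v_l$. Put
$$z_1=v_1+jv_2,\quad z_2=v_3+jv_4,\quad a=z_1+z_2,\quad b=j(z_1-z_2).$$
Since $z_1^*z_2=0$, the pair $(a,b)$ is a frame. It satisfies $\operatorname{Re}(aa^*+bb^*)=2X$. ∎

*Proof of Theorem 1.* By Lemma 1, robust invertibility fails exactly when there are $t>0$ and vectors $x_0\ne0,x_1,\dots,x_m$ with
$$x_k=A_kx_{k-1}\ \ (k\in\mathcal K'),\qquad |x_k-x_{k-1}|^2\le|x_{k-1}|^2\sin^2r_k\ \ (k\in\mathcal K),\qquad x_m=-tx_0 .$$
This is an existential sentence over the reals. Together with Lemma 2, it proves both membership claims.

For hardness, we may take $\epsilon\le1$ rational. Take the matrices of Lemma 4, and repeat some so that $4$ divides $N$. Put
$$\beta=\frac{\epsilon}{8N},\qquad r=2\arctan(\beta/2)\le\beta .$$
Then $\eta\le2\beta$ and $\nu\ge1/2$, so (1) gives $\rho\le\frac\pi2\sin\rho\le2\pi\beta$ and $N\rho\le\pi/4$. The loop consists of the cells for $H_1,\dots,H_N$, followed by two uncertain blocks of radius
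$$r_0=(\pi-N\rho)/2 .$$

The known blocks are rational and positive definite. Since $\tan\rho=(\sin2r)/\mu$ is rational, $e^{jr_0}=j(e^{2j\rho})^{-N/4}$ has rational parts of polynomial bit length. The radii sum to $\pi-N(\rho-2r)<\pi$. Since $\theta(I+tH)\le\arcsin|t|\le\pi|t|/2$ for $|t|<1$, the known blocks have total phase at most $2\pi N\beta<\epsilon$.

Consider a critical $1$-path, normalized to the unit sphere. By Proposition 1, each cell moves it by at most $\rho$. Each of the last two blocks moves it by at most $r_0$. These bounds sum to $\pi$, which is the distance between its endpoints.

Every bound is therefore attained, and the shortest arcs for these $N+2$ moves form one minimal geodesic. So there is a frame $(a,b)$ such that the vector after $k$ cells is $a\cos k\rho+b\sin k\rho$. Proposition 1 and the rotation invariance of (2) give $a^*H_ka+b^*H_kb=0$ for every $k$.

Conversely, given such a frame, the cells carry $a$ along this great circle through the angle $N\rho$, and the last two blocks complete the path to $-a$.

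Hence the loop is robustly invertible if and only if the polynomials have no common zero in the ball. By Lemma 2, the same is true of robust stability. ∎

## Appendix B: Proof of Theorem 2

We first prove hardness for a chain of unit complex numbers with nearest-neighbor coupling. For $h_1,\dots,h_N\in\mathbb Q+j\mathbb Q$, put
$$\Phi(\delta)=\sum_{k=2}^N\langle\delta_{k-1},\delta_k\rangle+\sum_{k=1}^N\langle h_k,\delta_k\rangle,\qquad \Phi^\star=\max_{|\delta_1|=\dots=|\delta_N|=1}\Phi(\delta).$$

**Lemma 5.** Given $(h_k)$ and rationals $0<\tau\le N\max_k|h_k|$ and $0<\xi<1$, it is NP-hard to distinguish $\Phi^\star\ge\tau+\xi$ from $\Phi^\star\le\tau-\xi$.

*Proof.* Partition asks whether positive integers $s_0,\dots,s_d$, with $d\ge1$, have a vanishing signed sum. It is NP-complete [17]. Put $S=\sum s_i$ and $a_i=s_i/S$. For unit numbers $p_k=u_k+jv_k$, $1\le k\le2d$, and with $p_0=p_{2d+1}=0$, define
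$$V=\sum_{i=0}^d(u_{2i+1}-u_{2i}-a_i)^2+\sum_{i=1}^d(v_{2i}-v_{2i-1})^2 .$$

Suppose that $\sum\sigma_ia_i=0$ with $\sigma_i=\pm1$. Take $u_{2i}=\sigma_i\sum_{l<i}\sigma_la_l$ and $u_{2i+1}=u_{2i}+a_i$, and take $v_k=\sqrt{1-u_k^2}$ for $1\le k\le 2d$. Then $V=0$.

Conversely, suppose that $V\le\chi:=(4dS)^{-4}$. For $1\le i\le d$,
$$\big(|u_{2i}|-|u_{2i-1}|\big)^2\le|v_{2i}^2-v_{2i-1}^2|\le2\chi^{1/2}.$$
Following the chain from $u_0=0$ to $u_{2d+1}=0$ gives a signed sum of the $a_i$ of modulus at most $(d+1)\chi^{1/2}+\sqrt2\,d\chi^{1/4}<1/S$. That sum is a multiple of $1/S$, so it vanishes.

We now express $V$ through $\Phi$. For $0\le k\le2d$, put $w_k=p_k+p_{k+1}$. Set $(b_k,t_k)=(j,\operatorname{Re}w_k)$ for even $k$, and $(b_k,t_k)=(1,\operatorname{Im}w_k)$ for odd $k$. With $\ell=\sum_ia_i(u_{2i+1}-u_{2i})$, the parallelogram law gives
$$\sum_kt_k^2+2\ell=4d+\sum_ia_i^2-V. \tag{5}$$
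Let $R=64(2d+1)/\chi$. On the chain of $N=4d+1$ unit numbers $q_0,p_1,q_1,\dots,p_{2d},q_{2d}$, define
$$\Phi=\sum_{k=0}^{2d}\big(\langle q_k,Rb_k+w_k\rangle-\langle b_k,w_k\rangle\big)+\ell/R .$$
This has the required form. Maximizing over $q_k$ replaces the first inner product by $|Rb_k+w_k|$. Since $|w_k|\le2$, the quantity
$$2R\big(|Rb_k+w_k|-R-\langle b_k,w_k\rangle\big)=\frac{2Rt_k^2}{|Rb_k+w_k|+R+\langle b_k,w_k\rangle}$$
is within $16/R$ of $t_k^2$.

Put $C=2R^2(2d+1)+4d+\sum a_i^2$. By (5), $2R\Phi^\star$ is within $\chi/4$ of $C-\min V$. The choices $\tau=(C-\chi/2)/(2R)$ and $\xi=\chi/(8R)$ give the stated gap, and $0<\tau\le NR\le N\max|h_k|$. ∎

*Proof of Theorem 2.* Take an instance of Lemma 5 and an integer $B\ge2+\max|h_k|$ of polynomial bit length. Put
$$\lambda=\frac{\xi}{4NB^2},\qquad \Lambda=6^N,\qquad \eta=\frac{\lambda\xi}{20\Lambda^2},\qquad \Gamma=\frac{\eta\lambda\xi}4,\qquad \vartheta=\eta(N+\lambda\tau).$$
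Then $0<\Gamma<\vartheta<1$.

*Step 1: A program with two registers.* Start from $(\alpha,z)=(1,0)$. For $k=1,\dots,N$, perform
$$z\leftarrow\lambda(z+\alpha\operatorname{Re}h_k),\qquad z\leftarrow z+\delta_k\alpha,\qquad \alpha\leftarrow\alpha+\eta(\delta_k'+\lambda\operatorname{Im}h_k)z .$$
The last update is a constant matrix times a shear conjugated by $\operatorname{diag}(\eta,1)$. So the final $\alpha$ is a shear program $g$ of dimension two.

Let $|\delta_k|,|\delta_k'|\le1$, and regard $g$ as a polynomial in $\eta$. Its constant term is $1$, and its linear coefficient is
$$G=\sum_k(\delta_k'+\lambda\operatorname{Im}h_k)z_k,\qquad z_k=\delta_k+\lambda(z_{k-1}+\operatorname{Re}h_k),\quad z_0=0 .$$
For complex $|\eta|\le1$, each round multiplies $\max\{|\alpha|,|z|\}$ by at most $6$. By Cauchy's estimate, all coefficients of $g$ have modulus at most $\Lambda$.

Hence $|w-g|\le\eta^2$ implies $|w-1-\eta G|\le3\Lambda\eta^2$ and $|w-1|\le2\Lambda\eta\le1/2$. Since $|\log w-(w-1)|\le|w-1|^2$ in this disk, every such $w$ satisfies
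$$|\arg w-\eta\operatorname{Im}G|\le5\Lambda^2\eta^2=\Gamma. \tag{6}$$

*Step 2: The largest phase.* As $G$ has real coefficients, $\max|\operatorname{Im}G|=\max\operatorname{Im}G$. Maximizing over $\delta'$ gives
$$\sum_k\big(|z_k|+\lambda\operatorname{Im}h_k\operatorname{Im}z_k\big).$$
This is convex in $\delta$, so we may take all $|\delta_k|=1$. Induction gives $|z_k-\delta_k|\le\lambda B\le1/2$.

For $|\delta|=1$ and any $v\in\mathbb C$, we have $0\le|\delta+v|-1-\langle\delta,v\rangle\le|v|^2/2$. With $\delta_0=0$, the $k$th summand therefore differs from $1+\lambda\langle\delta_{k-1}+h_k,\delta_k\rangle$ by at most $\lambda^2(B^2/2+B+B^2)\le2\lambda^2B^2$. Thus
$$\big|\max\operatorname{Im}G-N-\lambda\Phi^\star\big|\le\lambda\xi/2. \tag{7}$$

*Step 3: Closing the loop.* Apply Lemma 3 to $g$ with $\zeta=\eta^2$. By rational approximation of $\tan(r_0/2)$, compute $r_0\in(0,\pi/2)$ with rational sine and cosine such that $|\pi-2r_0-\vartheta|<\Gamma$. Append the blocks $\Delta',\Pi,\Delta''$, where $\Delta'$ and $\Delta''$ have radius $r_0$.

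The only possible nonzero eigenvalue of $L$ is $tw\Delta'_{11}\Delta''_{11}$, with $t,w$ as in Lemma 3(i). For $\Delta\in\mathcal A_{r_0}$, we have $\operatorname{Re}\Delta_{11}\ge|\Delta e_1|\cos r_0>0$, and so $|\arg\Delta_{11}|\le r_0$.

If $\Phi^\star\le\tau-\xi$, then (6) and (7) give $|\arg w|\le\vartheta-\Gamma<\pi-2r_0$. The eigenvalue cannot be $-1$. The loop is robustly invertible, and hence robustly stable.

If $\Phi^\star\ge\tau+\xi$, some value of $g$ has $\arg g\ge\vartheta+\Gamma>\pi-2r_0$. Realize it at $s=j$ by Lemma 3(ii), and put $\phi=(\pi-\arg g)/2\in(0,r_0)$. Choose $a>1$ with $(a^2-1)/(2a)=\tan\phi$, and take the lead compensators
$$\Delta'(s)=\Delta''(s)=|g|^{-1/2}\,\frac{1+as}{a+s}\,I .$$
Their phase lies in $[0,\phi]$ for $\omega\ge0$, and their value at $s=j$ is $|g|^{-1/2}e^{j\phi}I$. Hence $L(j)=-\Pi$, and the loop is neither robustly stable nor robustly invertible. ∎

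## Appendix C: Proof of Theorem 3

A two-coloring *splits* a set if the set receives both colors. We use Guruswami's theorem [18]: *for every $\epsilon'>0$, it is NP-hard to distinguish families of three-element sets that can all be split simultaneously from families in which every coloring splits at most a fraction $19/20+\epsilon'$.* Take $\epsilon'=1/40$.

*Step 1: A bilinear form with a gap.* Given $M$ triples, introduce a complex variable $\delta_0$, two variables $\delta_v,\hat\delta_v$ for each element $v$, and one variable $\delta_T$ for each triple $T$. Put
$$\psi_T=\sum_{v\in T}|\delta_0+\delta_v+\hat\delta_v|^2+\Big|2\delta_0+\delta_T+\sum_{v\in T}\delta_v\Big|^2 .$$
Let $\delta_{[T]}$ be the vector of the eight variables that occur here. The Cauchy–Schwarz inequality gives $\psi_T\le17|\delta_{[T]}|^2$. So
$$\delta^*Q\delta=\frac1{136M}\sum_T\big(17|\delta_{[T]}|^2-\psi_T\big)$$
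defines a rational symmetric matrix $Q\succeq0$. When all variables have modulus one, the form equals $1-\sum_T\psi_T/(136M)$. By a common rotation we may then assume $\delta_0=1$.

Suppose that all triples can be split. Encode the colors as $\delta_v=e^{\pm2\pi j/3}$, put $\hat\delta_v=\overline{\delta_v}$, and let $\delta_T$ be the minority value in $T$. Then every $\psi_T$ vanishes, and $\delta^*Q\delta=1$.

For arbitrary unit variables, color $v$ according to the sign of $\operatorname{Im}\delta_v$, breaking ties arbitrarily. In an unsplit triple, the three imaginary parts are all nonnegative or all nonpositive. On this compact set $\psi_T$ has no zero. Indeed, its first sum would force the three $\delta_v$ to equal the same number $e^{\pm2\pi j/3}$, whereas $|2+3e^{\pm2\pi j/3}|=\sqrt7\ne|\delta_T|$.

Thus $\psi_T$ is bounded below on unsplit triples by a positive absolute constant. In a negative instance, at least $M/40$ triples are unsplit. Hence $\delta^*Q\delta\le1-\chi$ for an absolute constant $\chi\in(0,1/2)$. By convexity, this bound holds on the whole unit polydisk.

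Put $f(\delta,\delta')=\delta'^\top Q\delta$, and fix $c_0\in(1,2]$ with $c_0^2(1-\chi)\le1-\chi/2$. In a positive instance, $f$ takes both values $\pm1$ on the unit polydisk, at $\delta'=\pm\bar\delta$. In a negative instance, the Cauchy–Schwarz inequality for $Q$ gives $|f|\le1-\chi/2$ on the polydisk of radius $c_0$.

*Step 2: Amplification.* We take a product of independent copies, a standard way of widening a gap. Choose $N$ with $2(1-\chi/2)^N\le\epsilon/4$. Use two scalar registers $\alpha,\beta$ and a vector register $z$, starting from $(1,0,0)$. First set $\beta\leftarrow2\alpha$. Then repeat the following $N$ times, with fresh variables each time:
$$z\leftarrow0;\qquad z_i\leftarrow z_i+\delta_i\beta\ \text{ for all }i;\qquad (\beta,z)\leftarrow(0,Qz);\qquad \beta\leftarrow\beta+\delta_i'z_i\ \text{ for all }i .$$
Finish with $\alpha\leftarrow\alpha+\beta$. This shear program computes
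$$g=1+2\prod_{l=1}^Nf\big(\delta^{(l)},\delta'^{(l)}\big).$$
Let the loop be the cascade of Lemma 3, for a rational $\zeta\le\epsilon/4$.

In a positive instance, $g$ takes the value $-1$. Lemma 3(ii) gives $L(j)=-\Pi$, which is case (a).

In a negative instance, apply Lemma 3(i) with $c=c_0$. It gives $L=tw\Pi$ with $t>0$ and $|w-1|\le\epsilon/2$. Then $|\arg w|\le\epsilon$, which is case (b). ∎
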